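\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LC}{\texttt{LIN-COMB}}

\title{Online Covering with Multiple Experts:\\ Every Algorithm Has a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combining $K$ experts in online covering costs a factor $\Theta(\log K)$ in the worst case. We determine, up to a factor $1+\varepsilon$ and an additive $O(\log(2/\varepsilon))$, \emph{all} the guarantees that an algorithm can offer when its ratio may depend on the expert and on the solution it is compared with. For every online covering algorithm there is a prior on the resources and the experts such that its ratio against each solution is at least a relative entropy between that solution and the prior, minus $3$. Conversely, a multiplicative update with this prior attains all these ratios simultaneously. As a consequence, the optimal competitive ratio for an arbitrary class of solutions is $C+O(\log(2+C))$, where $C$ is a Shannon capacity of the class. For $0$-$1$ experts and a known benchmark value, it is within $3$ of $C$.
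\end{abstract}

\section{Introduction}

An online algorithm with predictions should do well when the good solution is the anticipated one, and acceptably when it is not. This goal has been formalized in many ways: by consistency and robustness, by bounds in terms of an error measure, by portfolios of predictions, and by comparison with several experts. Each formulation asks for a small ratio against some solutions and tolerates a larger ratio against others. Each has received its own algorithms and its own hard instances.

For covering problems, Kevi and Nguyen \cite{KN} ask how much an online strategy can gain from the input of several algorithms. They prove a ratio of $O(\ln(K\rho))$ for $K$ experts, where $\rho$ measures a discrepancy among the predictions. A logarithm of $K$ is necessary when the experts use disjoint resources. However, experts that were designed for the same problem may overlap in complicated ways, and we may trust some experts and some resources more than others. The worst-case bound does not say what such knowledge is worth.

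We study the general form of this question. Suppose that a desired ratio is prescribed for every expert and every solution. When is there an online algorithm that meets all the prescriptions at once? We show that a single formula gives the answer.

\subsection{Model and Problem}

\paragraph{Covering problem with experts.}
We use the model of \cite{KN}. There are $n$ resources with known costs $c_i>0$, and $c(x)=\sum_i c_ix_i$. Constraints $a^t\cdot x\ge1$ arrive for $t=1,\dots,T$. Each $a^t\ge0$ has between $1$ and $d$ non-zero entries, where $d$ is known; the choice $d=n$ imposes no restriction. The algorithm starts from $x=0$, may only increase $x$, and must satisfy each constraint on arrival. The cost of a randomized algorithm is its expected cost on a fixed instance.

\paragraph{Experts.}
There are $K\ge0$ experts. Together with constraint $t$, expert $k$ reveals a vector $s_k^t\ge0$. As in \cite{KN}, it satisfies all constraints so far and $s_k^t\ge s_k^{t-1}$. We also consider \emph{unrestricted} experts, from which we only require $a^t\cdot s_k^t\ge1$. We say so explicitly when we allow them.

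\paragraph{Benchmark.}
A \LC{} solution is a vector $x^*$ such that, for each $t$, we have $x^*\ge\sum_kw_k^ts_k^t$ for some probability vector $w^t$. The benchmark is the least cost of such a solution. For the experts of \cite{KN} it equals $\min_kc(s_k^T)$, because the last step already forces this cost and the best expert attains it. For unrestricted experts it can be much cheaper than following any single expert.

\paragraph{Guarantees.}
The \emph{profile} of a non-zero solution $x^*$ is the probability vector $p$ with $p_i=c_ix_i^*/c(x^*)$. It records how $x^*$ divides its spending among the resources. The \emph{guarantee} of an algorithm $A$ is the function
\[
R_A(k,p)=\sup\frac{\text{cost of }A}{c(x^*)},\qquad k\in\{0,1,\dots,K\}.
\]
For $k\ge1$, the supremum is over all instances in which $x^*=s_k^T$ has profile $p$. For $k=0$, it is over all instances and all feasible solutions $x^*$ with profile $p$. Predictions that are available before the first constraint, whatever their form, are regarded as part of $A$.

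\subsection{Our approach and contribution}

A \emph{prior} is a pair $(q,\pi)$, where $q$ is a probability vector on the resources and $\pi_1,\dots,\pi_K\ge0$ have sum at most $1$. We put $\pi_0=0$. For $\lambda\ge0$ let
\[
D_\lambda(p\|q)=\sum_{i:\,p_i>0}p_i\ln\frac{p_i}{q_i+\lambda p_i}.
\]
Thus $D_0$ is the relative entropy $\KL$, and $-\ln(1+\lambda)\le D_\lambda\le\ln(1/\lambda)$.

Our main result (Theorem~\ref{thm:converse}) is that \emph{every} algorithm $A$ has a prior for which
\[
R_A(k,p)\ \ge\ D_{\pi_k+1/d}(p\|q)-3\qquad\text{for all }k\text{ and }p.
\]
In the other direction (Theorem~\ref{thm:alg}), for every prior and every $\varepsilon\in(0,1]$ there is a deterministic algorithm with
\[
R(k,p)\ \le\ (1+\varepsilon)\Bigl(D_{\pi_k+1/d}(p\|q)+2\ln\tfrac1\varepsilon+5\Bigr)\qquad\text{for all }k\text{ and }p.
\]
Hence whatever an algorithm knows in advance can be replaced by $n+K$ numbers, at almost no loss in its guarantee. Section~\ref{sec:cons} derives three consequences.
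\begin{itemize}
\item For any class of solutions, the optimal ratio against \LC{} is between $C-3$ and $C+2\ln(1+C)+10$. Here $C$ is the largest Shannon capacity of a channel whose rows are $\min(K,d)$ profiles from the class.
\item If the good solution is random, then predicting its mean profile is essentially optimal, and an inaccurate prediction costs at most about its excess cross-entropy.
\item If the prediction has total variation error $\eta$, then the optimal ratio has leading term $\eta\ln d$.
\end{itemize}

The algorithm is a modest variation of known ones. The new ingredient is the lower bound. Standard lower bounds eliminate the members of a symmetric family of solutions. For an arbitrary family this argument breaks down, because the algorithm can follow whichever survivor is currently cheapest to complete. Our adversary instead maintains a posterior distribution on a hidden target solution. It forces the algorithm to buy \emph{some} candidate in proportion to its posterior probability, and then releases a little evidence about that candidate only. The algorithm controls the order in which it learns, but it pays before each piece of evidence. We show that in any order the expected payment is at least a mutual information minus $3$. A minimax argument then produces the prior.

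\subsection{Related work and discussions}

Multiplicative updates for online covering originate in \cite{AAABN,BN}, and the ratio $O(\log d)$ for general coefficients appears in \cite{GN}. The logarithmic price of combining online algorithms goes back to \cite{ABM,FFK}.

The closest algorithmic work is by Anand, Ge, Kumar and Panigrahi \cite{AGKP}. They obtain $O(\log K)$ against the cheapest solution that dominates one suggestion at each step, with a matching worst-case lower bound. (This is the benchmark used in their proof. The counter example in \cite{KN} concerns the reading in which the suggestion may depend on the resource.) Such a solution is a \LC{} solution for unrestricted experts, so our upper bounds apply to it. Shifting by an average of the experts is the idea of \cite{AGKP,KN}, and our potential function is adapted from \cite{AGKP}.

Guarantees for covering with one prediction are given in \cite{BMS,GLSSZ,APT}, and portfolios of predictions are studied in \cite{DILMV}. Our converse applies to any guarantee that is a function of the expert and of the profile of the solution. It does not address error measures defined on the request sequence, such as that of \cite{ASV}.

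Kesselheim, Molinaro, Patton and Singla \cite{KMPS} design online algorithms by following the posterior mean of the optimum. For set cover they bound the cost by an entropy, using Doob's inequality. Lemma~\ref{lem:info} is a converse to this kind of bound: for every distribution of solutions of equal cost, the constraints can be revealed so that no algorithm avoids the entropy. It is in the spirit of the reverse $L\log L$ inequality for martingales \cite{Gundy}, except that the algorithm need not follow the martingale.

The appearance of capacity parallels the redundancy-capacity theorem of universal coding (see \cite{MF}), from which we borrow the minimax step. The sampling step in Lemma~\ref{lem:prior} resembles multi-sample bounds on mutual information \cite{Poole}. The question of describing all achievable guarantees was studied for regret by Koolen \cite{Koolen}. We know of no earlier such description for online covering.

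\section{Online covering with a prior}

Fix a prior $(q,\pi)$ and $\varepsilon\in(0,1]$, and let $\gamma=\varepsilon/5$.

\subsection{Competitive Algorithm}

\paragraph{Preprocessing.}
When constraint $t$ arrives, scale each suggestion to $\hat s_k^t=s_k^t/(a^t\cdot s_k^t)$. Define
\[
\delta_i^t=\sum_{k=1}^K\pi_k\hat s_{k,i}^t+\frac1{d\,a_i^t}\quad\text{if }a_i^t>0,
\]
and $\delta_i^t=0$ otherwise. Note that $a^t\cdot\delta^t\le2$.

For $\lambda>0$, call a solution $x^*$ \emph{$\lambda$-supported} if for every $t$ there is a vector $0\le z\le x^*$ with $a^t\cdot z=1$ and $\delta_i^t\ge\lambda z_i$ whenever $a_i^t>0$. This implies $\lambda\le2$.

\begin{lemma}\label{lem:support}
Every feasible solution is $(1/d)$-supported, and $s_k^T$ is $(\pi_k+1/d)$-supported. Every \LC{} solution is $(\min_{k\ge1}\pi_k+1/d)$-supported, even for unrestricted experts.
\end{lemma}
\begin{proof}
If $a^t\cdot z=1$, then $1/(d\,a_i^t)\ge z_i/d$. For a feasible $x^*$ take $z=x^*/(a^t\cdot x^*)$. For $s_k^T$ take $z=\hat s_k^t$. For a \LC{} solution, scale $\sum_kw_k^ts_k^t$ down until it is tight. The resulting $z$ is a convex combination of the $\hat s_k^t$, so $z\le\sum_k\hat s_k^t$.
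\end{proof}

\paragraph{Algorithm.}
While $a^t\cdot x<1$, advance a clock $\tau$ and increase every variable at the rate
\[
\frac{dx_i}{d\tau}=\frac{a_i^t\,(x_i+\gamma\delta_i^t)+\gamma q_i}{c_i}.
\]
The clock starts at $0$ and is never reset. Each constraint is satisfied in finite time, since $\delta_i^t>0$ when $a_i^t>0$. The term $\gamma q_i$ buys the prior at a constant rate, so no estimate of the optimal cost is needed.

\subsection{Analysis}

\begin{theorem}\label{thm:alg}
If $x^*$ is $\lambda$-supported and has profile $p$, then the algorithm pays at most
\[
(1+\varepsilon)\Bigl(D_\lambda(p\|q)+2\ln\tfrac1\varepsilon+5\Bigr)\,c(x^*).
\]
In particular, this factor with $\lambda=\pi_k+1/d$ bounds its guarantee at $(k,p)$.
\end{theorem}
\begin{proof}
Let $B=c(x^*)$ and $D=D_\lambda(p\|q)$, and let $uB$ be the final value of the clock. The cost grows at rate at most $1+3\gamma$, so the final solution $x^T$ has $c(x^T)\le(1+3\gamma)uB$. If $u\le1$ we are done, because $D\ge-\ln3$. Assume $u>1$.

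All sums below are over the support of $x^*$. Let $\Phi=\sum_ip_i\ln(x_i+\gamma\lambda x_i^*)$. While constraint $t$ is processed, with $z$ as in the definition of support,
\[
B\,\frac{d\Phi}{d\tau}\ \ge\ \sum_ia_i^t\,x_i^*\,\frac{x_i+\gamma\lambda z_i}{x_i+\gamma\lambda x_i^*}\ \ge\ \sum_ia_i^tz_i=1,
\]
where the second inequality uses $z_i\le x_i^*$. Therefore
\begin{align}
u-1&\le\sum_ip_i\ln\frac{c_ix_i^T/B+\gamma\lambda p_i}{\gamma q_i+\gamma\lambda p_i}\label{e1}\\
&\le D+\ln\tfrac1\gamma+\ln\bigl((1+5\gamma)u\bigr)\label{e2}\\
&\le D+2\ln\tfrac1\gamma+5\gamma+\gamma u-1.\label{e3}
\end{align}
These steps are justified as follows.
\begin{itemize}
\item[(\ref{e1})] Integrate from $\tau=B$ to $\tau=uB$. At time $B$ we have $c_ix_i\ge\gamma Bq_i$.
\item[(\ref{e2})] Apply Jensen's inequality. The numerators sum to at most $(1+3\gamma)u+2\gamma$.
\item[(\ref{e3})] Use $\ln(1+5\gamma)\le5\gamma$ and $\ln(\gamma u)\le\gamma u-1$.
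\end{itemize}
Hence $c(x^T)/B\le\frac{1+3\gamma}{1-\gamma}\bigl(D+2\ln\frac1\gamma+5\gamma\bigr)$. The first factor is at most $1+\varepsilon$, and $2\ln5+1<5$. The last claim of the theorem follows from Lemma~\ref{lem:support}.
\end{proof}

\section{Every algorithm has a prior}

Fix an algorithm $A$. We may assume that it is deterministic: the expected solution of a randomized algorithm is feasible, non-decreasing, determined by the input so far, and has the same cost.

A list of \emph{candidates} $(k_1,p_1),\dots,(k_N,p_N)$ is \emph{consistent} if $k_j=k_{j'}\ge1$ implies $p_j=p_{j'}$. Given weights $v_j>0$ with sum $1$, its mean and its \emph{information} are
\[
m=\sum_jv_jp_j,\qquad I=\sum_jv_j\,\KL(p_j\|m).
\]
Thus $I$ is the mutual information between an index $j$ drawn from $v$ and a resource drawn from $p_j$.

\subsection{Adversary}

Take a consistent weighted list with $\min(N,n)\le d$. Let $\sigma_j$ be the solution of cost $1$ with profile $p_j$, so $\sigma_{j,i}=p_{j,i}/c_i$. Let $\bar\sigma$ be the coordinatewise maximum of the $\sigma_j$. For a large integer $L$, put $\theta=L^{-2/3}$ and $\Lambda=(1+\theta)^L$. As $L\to\infty$, we have $L\theta^2\to0$ and $\Lambda\to\infty$.

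The adversary draws a hidden \emph{target} $J$ from $v$. Each candidate has a score $u_j$, initially $v_j$, and is \emph{alive} while $u_j>0$. Write $Z=\sum_ju_j$ and $w_j=u_j/Z$. Expert $k$ proposes $\sigma_j$ if some alive candidate $j$ has $k_j=k$, and proposes $\bar\sigma$ otherwise. The following round is repeated, with all ties broken by index.
\begin{enumerate}
\item As long as no alive $j$ satisfies $x\ge w_j\sigma_j$, choose for each alive $j$ a resource $i_j$ with $x_{i_j}<w_j\sigma_{j,i_j}$, and release the constraint with coefficients
\[
a_i=\max\{1/\sigma_{j,i}:\ j\text{ alive},\ i_j=i\},\qquad\max\emptyset=0.
\]
\item Choose an alive $j$ with $x\ge w_j\sigma_j$. We say that $j$ is \emph{tested} in this round. If it has already passed $L$ tests, stop.
\item Otherwise, $j$ passes with probability $1$ if $j=J$, and with probability $1/(1+\theta)$ if $j\ne J$. If it passes, multiply $u_j$ by $1+\theta$. If it fails, set $u_j=0$.
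\end{enumerate}

\begin{lemma}\label{lem:valid}
The adversary produces a finite legal instance. The solution $\sigma_J$ is feasible, and if $k_J\ge1$ then expert $k_J$ proposes it throughout. If all the $\sigma_j$ are $0$-$1$ vectors, then so are all constraints and suggestions.
\end{lemma}
\begin{proof}
A released constraint has at most $\min(N,n)$ non-zero entries. It is satisfied by every alive $\sigma_j$, hence by $\bar\sigma$. So the experts are feasible and non-decreasing. The current $x$ violates the constraint, because
\[
a\cdot x\le\sum_{j\text{ alive}}\frac{x_{i_j}}{\sigma_{j,i_j}}<\sum_jw_j=1.
\]
Thus no constraint is released twice, and only finitely many are possible. There are at most $NL+1$ rounds, and the target is always alive. The last claim is immediate.
\end{proof}

\subsection{Analysis}

The \emph{history} is the sequence of test outcomes so far. It determines everything in the next round except the outcome of that round. A superscript $r$ denotes a value at the start of round $r$. Let $Z_{\min}\le1$ be the smallest value taken by $Z$, and let $U_j$ be the largest value taken by $u_j$. For $m_i>0$ put
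\[
V_i=\max\Bigl\{1,\ \max_{j\ne J}\frac{U_j\,p_{j,i}}{m_i}\Bigr\}.
\]

\begin{lemma}\label{lem:post}
Given the history, $J=j$ has probability $w_j$. Moreover, $\E\ln(1/Z_{\min})\le1$ and $\E[\ln V_i\mid J]\le1$.
\end{lemma}
\begin{proof}
Let $P_0(H)$ be the probability of a history $H$ when every test is passed independently with probability $1/(1+\theta)$. By the definition of the scores,
\[
\Pr[H\text{ occurs and }J=j]=P_0(H)\,u_j(H).
\]
This proves the first claim, and shows that $\Pr[H]=P_0(H)Z(H)$. The histories at which $Z$ is first at most $z$ form a prefix-free set. Summing over them gives $\Pr[Z_{\min}\le z]\le z$, so $\E\ln(1/Z_{\min})\le1$.

Given $J$, the score of each $j\ne J$ is a non-negative martingale. The maximal inequality gives
\begin{equation}\label{eq:max}
\Pr[U_j\ge b\mid J]\le v_j/b.
\end{equation}
For $b>1$, a union bound yields $\Pr[V_i\ge b\mid J]\le\sum_jv_jp_{j,i}/(b\,m_i)=1/b$. Hence $\E[\ln V_i\mid J]\le1$.
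\end{proof}

Let $\omega_0=v_J$, and let $\omega_1,\dots,\omega_h$ be the values of $w_J$ in the rounds in which $J$ is tested. The posterior of the target can jump between two of its tests, when other candidates fail. The next lemma bounds the total effect of these jumps. It uses the function
\[
\varphi(b)=\ln b-1+1/b,
\]
which is non-negative for $b>0$. For $b\ge1$ it is increasing and at most $(b-1)^2$.

\begin{lemma}\label{lem:jump}
We have $\E\sum_{\ell=1}^h\varphi(\omega_\ell/\omega_{\ell-1})\le1+L\theta^2$. Also, $\E\ln(1/\omega_h)\to0$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Let $\omega_{h+1}$ be the value of $w_J$ in the last round. Let $\omega(r)$ be the value of $w_J$ at the latest test of $J$ in rounds $1,\dots,r$, or $\omega_0$ if there is none. Telescoping between the tests of $J$ gives
\begin{equation}\label{eq:tele}
\sum_{\ell=1}^{h+1}\varphi\Bigl(\frac{\omega_\ell}{\omega_{\ell-1}}\Bigr)
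=\sum_r\biggl[\ln\frac{w_J^{r+1}}{w_J^r}+\omega(r)\Bigl(\frac1{w_J^{r+1}}-\frac1{w_J^r}\Bigr)\biggr],
\end{equation}
where $r$ ranges over all rounds but the last. Since $\varphi\ge0$, it suffices to bound the expectation of the right side.

If $J$ is tested in round $r$, then $\omega(r)=w_J^r$ and $1\le w_J^{r+1}/w_J^r\le1+\theta$. The bracket equals $\varphi(w_J^{r+1}/w_J^r)\le\theta^2$. The sum contains at most $L$ such rounds.

If another candidate is tested, then $u_J$ is unchanged, and $Z$ has zero expected change given $J$ and the history. As $1/w_J=Z/u_J$, the second term of the bracket has conditional expectation zero.

It remains to bound the logarithms in these other rounds. Let $f(w)=(1-w)\ln(1-w)$, with $f(1)=0$. This function is convex and satisfies $-w\le f(w)\le0$. Condition on the history before round $r$, and let $j$ be the tested candidate. If $J\ne j$, then
\[
\frac{w_J^{r+1}}{w_J^r}=\frac{Z^r}{Z^{r+1}}=\frac{1-w_j^{r+1}}{1-w_j^r}.
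\]
Given also the outcome of the round, $J\ne j$ has probability $1-w_j^{r+1}$. By Lemma~\ref{lem:post}, all the posteriors are martingales with respect to the history. Consequently, under this conditioning,
\[
\E\Bigl[\mathbf 1_{J\ne j}\ln\frac{w_J^{r+1}}{w_J^r}\Bigr]
=\E f(w_j^{r+1})-f(w_j^r)
\le\sum_{j'=1}^N\bigl(\E f(w_{j'}^{r+1})-f(w_{j'}^r)\bigr).
\]
The added terms are non-negative by convexity. Summed over the rounds, the right side telescopes in expectation to at most $-\sum_jf(v_j)\le1$. This proves the first claim.

For the second claim, suppose first that the last round tests $J$. Then $\ln(1/\omega_h)\le Z'/(v_J\Lambda)$, where $Z'$ is the final total score of the other candidates. Since $\E[Z'\mid J]\le1$, this case contributes at most $N/\Lambda$. Otherwise some $j\ne J$ has passed $L$ tests, which has probability at most $N/\Lambda$ by (\ref{eq:max}). We always have $Z\le\Lambda$, so $\omega_h\ge\min_jv_j/\Lambda$. In total,
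\[
0\le\E\ln\frac1{\omega_h}\le\frac N\Lambda\Bigl(1+\ln\frac{\Lambda}{\min_jv_j}\Bigr)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:info}
The expected cost of $A$ against the adversary is at least $I-3-o(1)$ as $L\to\infty$. Consequently,
\[
\sum_jv_j\,R_A(k_j,p_j)\ge I-3.
\]
\end{lemma}
\begin{proof}
Whenever $j$ is tested, we have $c_ix_i\ge w_jp_{j,i}$ for all $i$. Let $y_i$ be the largest of these lower bounds obtained so far, initially $0$. The cost of $A$ is at least the final value of $\sum_iy_i$.

If $j$ is tested in round $r$, then $y_i$ increases by $w_j^rg_i^r$, where
\[
g_i^r=\max\{0,\ p_{j,i}-y_i^r/w_j^r\}.
\]
The history determines $j$ and $g_i^r$, and $w_j^r$ is the conditional probability that $j=J$. Hence
\begin{equation}\label{eq:bias}
\E[\text{cost of }A]\ \ge\ \E\sum_i\ \sum_{r:\,J\text{ is tested}}g_i^r.
\end{equation}

We bound the inner sum for each outcome of the whole process. Fix $i$ with $p_{J,i}>0$, and define
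\[
b_0=\frac{V_i\,m_i}{Z_{\min}\,p_{J,i}},\qquad b_\ell=\max\{b_{\ell-1},\omega_\ell\}\quad(1\le\ell\le h).
\]
Since $m_i\ge v_Jp_{J,i}$, we have $b_0\ge\omega_0$. Thus $b_\ell\ge\omega_\ell$ for all $0\le\ell\le h$. A test of $j\ne J$ yields a lower bound of at most $U_jp_{j,i}/Z_{\min}\le b_0p_{J,i}$. So just before the $\ell$-th test of $J$ we have $y_i\le b_{\ell-1}p_{J,i}$, and in that round
\[
\frac{g_i^r}{p_{J,i}}\ \ge\ 1-\frac{b_{\ell-1}}{b_\ell}
\ =\ \ln\frac{b_\ell}{b_{\ell-1}}-\varphi\Bigl(\frac{b_\ell}{b_{\ell-1}}\Bigr)
\ \ge\ \ln\frac{b_\ell}{b_{\ell-1}}-\varphi\Bigl(\frac{\omega_\ell}{\omega_{\ell-1}}\Bigr).
\]
The last step holds because either $b_\ell=b_{\ell-1}$, or $1<b_\ell/b_{\ell-1}\le\omega_\ell/\omega_{\ell-1}$. Summing over $\ell$ and using $b_h\ge\omega_h$, we find that the inner sum of (\ref{eq:bias}) is at least
\[
p_{J,i}\biggl[\ln\frac{p_{J,i}}{m_i}-\ln V_i-\ln\frac1{Z_{\min}}-\sum_{\ell=1}^h\varphi\Bigl(\frac{\omega_\ell}{\omega_{\ell-1}}\Bigr)-\ln\frac1{\omega_h}\biggr].
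\]
Now sum over $i$ and take expectations, recalling that $\sum_ip_{J,i}=1$. The first term gives $I$. By Lemmas~\ref{lem:post} and~\ref{lem:jump}, the other four subtract at most $1$, $1$, $1+L\theta^2$ and $o(1)$.

Finally, by Lemma~\ref{lem:valid}, the cost of $A$ on the generated instance is at most $R_A(k_J,p_J)$. Take expectations and let $L\to\infty$.
\end{proof}

Lemma~\ref{lem:info} bounds averages of the guarantee. We now turn such bounds into one prior that works for all pairs at once.

\begin{lemma}\label{lem:prior}
Let $\mathcal Q$ be a non-empty set of pairs $(k,p)$, let $\psi:\mathcal Q\to[0,\infty]$, and let $N\ge1$. Suppose that every consistent list of $N$ pairs from $\mathcal Q$, with repetitions allowed and uniform weights, satisfies $\frac1N\sum_j\psi(k_j,p_j)\ge I$. Then there is a prior, with $q$ in the closed convex hull of the profiles in $\mathcal Q$, such that
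\[
\psi(k,p)\ge D_{\pi_k+1/N}(p\|q)\qquad\text{for all }(k,p)\in\mathcal Q.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be a finitely supported distribution on $\mathcal Q$. Let $q^\mu$ be its mean profile. For $k\ge1$ let $\pi_k^\mu$ be the probability of label $k$, and put $\pi_0^\mu=0$.

We build a random consistent list, making all draws independently. For each label $k\ge1$ of positive probability, draw one profile $P_k$ from $\mu(\cdot\mid k)$. Draw labels $k_1,\dots,k_N$ from the marginal of $\mu$. Set $p_j=P_{k_j}$ if $k_j\ge1$, and draw a fresh $p_j$ from $\mu(\cdot\mid0)$ if $k_j=0$. Each pair $(k_j,p_j)$ has law $\mu$.

Given $(k_j,p_j)=(k,p)$, every other profile in the list has expectation at most $q^\mu+\pi_k^\mu p$, coordinatewise. So the mean $m$ has conditional expectation at most $q^\mu+(\pi_k^\mu+1/N)p$. By the hypothesis and the convexity of $-\ln$,
\begin{equation}\label{eq:bayes}
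\E_\mu\,\psi(k,p)\ \ge\ \E I\ \ge\ \E_\mu\,D_{\pi_k^\mu+1/N}(p\|q^\mu).
\end{equation}

Let $X$ be the compact convex set of priors allowed in the statement. Take a finite non-empty set $F\subseteq\mathcal Q$ on which $\psi$ is finite. For distributions $\mu$ on $F$, the function
\[
\E_\mu\bigl[D_{\pi_k+1/N}(p\|q)-\psi(k,p)\bigr]
\]
is continuous, convex in $(q,\pi)\in X$, and linear in $\mu$. By (\ref{eq:bayes}), its minimum over $X$ is at most $0$ for every $\mu$. The minimax theorem gives one prior that satisfies the required inequality on all of $F$. Each inequality defines a closed subset of $X$, so compactness completes the proof.
\end{proof}

\begin{theorem}\label{thm:converse}
For every deterministic or randomized online algorithm $A$, there is a prior $(q,\pi)$ such that
\[
R_A(k,p)\ge D_{\pi_k+1/d}(p\|q)-3
\]
for all $k\in\{0,\dots,K\}$ and all profiles $p$.
\end{theorem}
\begin{proof}
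Apply Lemma~\ref{lem:prior} to the set of all pairs, with $N=d$ and $\psi=R_A+3$. Its hypothesis holds by Lemma~\ref{lem:info}.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:converse} together give the following statement.

\begin{corollary}
For every algorithm $A$ there is a prior such that, for each $\varepsilon\in(0,1]$, the algorithm of Section~2 has guarantee at most
$(1+\varepsilon)\bigl(R_A(k,p)+2\ln\frac1\varepsilon+8\bigr)$ at every pair $(k,p)$.
\end{corollary}

\section{Consequences}\label{sec:cons}

\paragraph{The optimal ratio of a class.}
For a non-empty set $\mathcal P$ of profiles, let
\[
C_M(\mathcal P)=\sup\ \sum_{j=1}^Mv_j\,\KL\Bigl(p_j\Big\|\sum_{j'}v_{j'}p_{j'}\Bigr),
\]
where the supremum is over $p_1,\dots,p_M\in\mathcal P$ and probability vectors $v$. This is the largest Shannon capacity, in nats, of a channel with $M$ rows from $\mathcal P$. It is at most $\ln M$, with equality when $\mathcal P$ contains $M$ profiles with disjoint supports.

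\begin{corollary}\label{cor:cap}
Let $K\ge1$, $M=\min(K,d)$ and $C=C_M(\mathcal P)$. Consider the instances in which some optimal \LC{} solution has its profile in the known set $\mathcal P$. The optimal competitive ratio against \LC{} on these instances lies between
\[
C-3\qquad\text{and}\qquad C+2\ln(1+C)+10.
\]
The same bounds hold for unrestricted experts.
\end{corollary}
\begin{proof}
For the lower bound, take at most $M$ profiles from $\mathcal P$, with any positive weights, and give them distinct labels $k\ge1$. In the adversary's instance every suggestion costs at least $1$, so $\sigma_J$ is an optimal \LC{} solution. Apply Lemma~\ref{lem:info} and take the supremum over the lists.

For the upper bound, apply Lemma~\ref{lem:prior} with $\mathcal Q=\{0\}\times\mathcal P$, $N=M$ and $\psi=C$. We obtain $q$ in the closed convex hull of $\mathcal P$ with
\begin{equation}\label{eq:radius}
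D_{1/M}(p\|q)\le C\qquad\text{for all }p\in\mathcal P.
\end{equation}
Use this $q$ with $\pi_k=1/K$ and $\varepsilon=1/(1+C)$. By Lemma~\ref{lem:support}, every \LC{} solution is $(1/M)$-supported. Theorem~\ref{thm:alg} gives the ratio $(1+\varepsilon)(C+2\ln(1+C)+5)$, which is at most the stated bound.
\end{proof}

For $0$-$1$ solutions of known cost, the logarithmic gap disappears.

\begin{corollary}\label{cor:01}
Let $1\le K\le d$. Let $\mathcal S$ be a non-empty family of $0$-$1$ solutions of cost $1$, let $\mathcal P$ be the set of their profiles, and let $C=C_K(\mathcal P)$. Suppose that the experts propose $0$-$1$ vectors and that a best expert ends in $\mathcal S$. Then the optimal ratio against \LC{} is between $C-3$ and $C+3$. The lower bound uses only set cover constraints.
\end{corollary}
\begin{proof}
The lower bound follows as in Corollary~\ref{cor:cap}, using the last claim of Lemma~\ref{lem:valid}.

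For the upper bound, take $q$ from (\ref{eq:radius}). It lies in the convex hull of $\mathcal P$, so $q_i\le c_i$. Let $W^t$ be the set of resources used by suggestions of cost at most $1$ up to time $t$. The experts are non-decreasing, so $W^t$ costs at most $K$. At time $t$, first raise each $x_i$ to at least
\[
\min\bigl\{1,\ q_i/c_i+\mathbf 1_{i\in W^t}/K\bigr\}.
\]
These raises cost at most $2$ in total. Then, while $a^t\cdot x<1$, increase each variable with $x_i<1$ at rate $a_i^tx_i/c_i$.

Let $S^t\subseteq W^t$ be the support of the promised expert at time $t$, and let $\alpha=\sum_{i:\,x_i=1}a_i^t$. During the second phase the cost grows at rate
\[
a^t\cdot x-\alpha\ <\ 1-\alpha\ \le\sum_{i\in S^t:\,x_i<1}a_i^t,
\]
and the right side is the rate of increase of $\sum_{i\in S^t}c_i\ln x_i$. From the time at which $i$ enters $S^t$, we have $\frac12(q_i/c_i+1/K)\le x_i\le1$. So each second phase terminates, and together they cost at most
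\[
\sum_{i\in S^T}c_i\ln\frac2{q_i/c_i+1/K}=D_{1/K}(p\|q)+\ln2\le C+1,
\]
where $p$ is the final profile of the expert.
\end{proof}

\paragraph{What should be predicted.}
Suppose that a target solution is drawn at random and that an adversary then chooses constraints that it satisfies. An algorithm may know the entire distribution, including all correlations between resources. The next corollary shows that the mean is almost as useful.

\begin{corollary}
Let $d=n$. Let $p$ be a random profile with finitely many values and mean $m$, and let $I=\E\,\KL(p\|m)$. Every algorithm $A$ has $\E R_A(0,p)\ge I-3$. The algorithm of Section~2 with prior $q$ has
\[
\E R(0,p)\le(1+\varepsilon)\Bigl(I+\KL(m\|q)+2\ln\tfrac1\varepsilon+5\Bigr).
\]
\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{lem:info}. The second follows from Theorem~\ref{thm:alg}, the inequality $D_\lambda\le\KL$, and the identity $\E\,\KL(p\|q)=I+\KL(m\|q)$.
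\end{proof}

The term $\KL(m\|q)$ is exactly the amount by which the expected cross-entropy loss $-\E\sum_ip_i\ln q_i$ exceeds its minimum over $q$.

\paragraph{Predictions of intermediate quality.}
Kevi and Nguyen point out that, for predictions of intermediate quality, known guarantees can be worse than the classical one. The optimal dependence on the error is in fact linear, and ends at the classical value $\ln d$.

\begin{corollary}
Let $q$ be the profile of a predicted solution. For every profile $p$ at total variation distance $\eta$ from $q$, the algorithm of Section~2 has
\[
R(0,p)\le(1+\varepsilon)\bigl(\eta\ln d+2\ln\tfrac1\varepsilon+5\bigr).
\]
If $q$ vanishes on at least $d$ resources, then for every $\eta\in[0,1]$ and every algorithm $A$, some such $p$ has $R_A(0,p)\ge\eta\ln d-3$.
\end{corollary}
\begin{proof}
Write $p=p'+p''$ with $p'=\min(p,q)$, so that $\sum_ip_i''=\eta$. We have $q+p/d\ge p'+p''/d$, and the log-sum inequality gives $D_{1/d}(p\|q)\le\eta\ln d$. For the lower bound, let $e_1,\dots,e_d$ be the unit vectors of resources on which $q$ vanishes. With uniform weights, the profiles $(1-\eta)q+\eta e_j$ have information $\eta\ln d$. Apply Lemma~\ref{lem:info}.
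\end{proof}

\section{Conclusion}

We described the guarantees that are achievable in online covering with experts, up to a factor $1+\varepsilon$ and an additive term that depends only on $\varepsilon$. Each of them is nearly attained by a multiplicative update with a suitable prior, and the optimal ratio of a class of solutions is governed by its capacity.

Two questions remain open. First, the additive terms hide the regime in which the ratio is very close to $1$. Second, our lower bounds hold for integral algorithms, but our algorithms are fractional. Appendix~\ref{app} shows that the integral ratio can be exponential in the capacity, so a different quantity is needed to describe it.

\begin{thebibliography}{99}

\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. \emph{SIAM J. Comput.}, 2009.

\bibitem{ASV} A. Jabal Ameli, L. Sanit\`a, and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

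\bibitem{AGKP} K. Anand, R. Ge, A. Kumar, and D. Panigrahi. Online algorithms with multiple predictions. In \emph{ICML}, 2022. arXiv:2205.03921.

\bibitem{ABM} Y. Azar, A. Broder, and M. Manasse. On-line choice of on-line algorithms. In \emph{SODA}, 1993.

\bibitem{APT} Y. Azar, D. Panigrahi, and N. Touitou. Discrete-smoothness in online algorithms with predictions. In \emph{NeurIPS}, 2023.

\bibitem{BMS} \'E. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. In \emph{NeurIPS}, 2020.

\bibitem{BN} N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.}, 2009.

\bibitem{DILMV} M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Algorithms with prediction portfolios. In \emph{NeurIPS}, 2022.

\bibitem{FFK} A. Fiat, D. Foster, H. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. \emph{SIAM J. Comput.}, 1998.

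\bibitem{GLSSZ} E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song, and S. Zhou. Learning-augmented algorithms for online linear and semidefinite programming. In \emph{NeurIPS}, 2022.

\bibitem{Gundy} R. F. Gundy. On the class $L\log L$, martingales, and singular integrals. \emph{Studia Math.}, 1969.

\bibitem{GN} A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. \emph{Math. Oper. Res.}, 2014.

\bibitem{KMPS} T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

\bibitem{KN} E. Kevi and K. T. Nguyen. Online covering with multiple experts. arXiv:2312.14564, 2023.

\bibitem{Koolen} W. M. Koolen. The Pareto regret frontier. In \emph{NeurIPS}, 2013.

\bibitem{MF} N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. \emph{IEEE Trans. Inform. Theory}, 1995.

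\bibitem{Poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. In \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Counter example for integral algorithms}\label{app}

For each integer $b\ge2$, we give a family as in Corollary~\ref{cor:01} with capacity at most $\ln b$, on which every randomized integral algorithm has ratio at least $0.3\,b$.

\paragraph{Solutions.}
Let $K=d=2^b$. The resources are the pairs $(g,e)$, where $g$ is a function from $\{1,\dots,K\}$ to $\{1,\dots,b\}$ and $1\le e\le b$. Each costs $b^{-K}$. The family consists of the sets $S_k=\{(g,g(k))\}_g$, each of cost $1$. Their profiles all have relative entropy $\ln b$ from the uniform distribution, so the capacity is at most $\ln b$. The union of any $h\le b$ of these sets costs
\[
b\bigl(1-(1-1/b)^h\bigr)\ge(1-\exp(-1))\,h.
\]

\paragraph{Constraints.}
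Initially all experts are alive. Expert $k$ proposes $S_k$ while it is alive, and all resources afterwards. There are $b$ stages. In each stage, for every way of choosing one resource from each alive $S_k$, release the set cover constraint on the chosen resources. Then eliminate a uniformly random half of the alive experts. This distribution of instances does not depend on the algorithm, and the benchmark is always $1$.

\paragraph{Cost.}
An integral solution that satisfies all constraints of a stage contains some alive $S_k$. Otherwise, choosing one missing resource from each would give a violated constraint. Designate one such set in each stage. It is eliminated at the end of that stage with probability $1/2$, and the designated sets that are eliminated in this way are distinct. Their number is at most $b$ and has expectation $b/2$. Hence the expected cost is at least $(1-\exp(-1))\,b/2>0.3\,b$.

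\end{document}
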